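\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PARAGRAPH}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\CASE}[1]{\smallskip\noindent\underline{Case #1.}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\COL}{\mathfrak{C}}
\newcommand{\TREE}{\mathfrak{T}_{\Sigma}}
\newcommand{\Log}{\mathsf{Log}}
\newcommand{\Law}{\mathsf{Law}}
\newcommand{\IPC}{\mathsf{IPC}}
\newcommand{\spec}{\mathsf{sp}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\hgt}{\mathsf{ht}}
\newcommand{\On}{\mathsf{On}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\Mark}{\mathsf{Mark}}
\newcommand{\Less}{\mathsf{Less}}
\newcommand{\Top}{\mathsf{Top}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\tile}{\mathsf{tile}}
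\newcommand{\only}{\mathord{!}}
\newcommand{\may}[1]{\langle #1\rangle}

\title{The logic of colour exclusion\\[2mm]
\large $\Pi^1_1$-completeness for two or more, but finitely many, colours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take infinitely many lights, each showing one of $k$ colours. Read negation
as incompatibility, and interpret the connectives by Kripke's clauses over
finite consistent reports. We prove that for every finite $k\geq 2$ the
resulting propositional logic, with variables ranging over all persistent
propositions, is $\Pi^1_1$-complete. For $k=2$ this is the logic of Cohen's
forcing conditions. With countably infinitely many colours the same
semantics gives intuitionistic logic. So it does for Evans and Berger's
cathoristic logic with at least two actions, but there the schemata whose
instances by finite sentences are all valid form a $\Pi^0_1$-complete set,
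and cannot be recursively axiomatised.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Suppose that all we ever talk about is traffic lights. We can report that
this light is red, or that that one is amber. Two reports conflict when they
give the same light different colours, and there are no other conflicts. This
is Wittgenstein's colour exclusion \cite[6.3751]{wittgenstein} in its barest
form. In the cathoristic logic of Evans and Berger \cite{EB}, the report that
light $l$ shows colour $c$ can be written
\[
  \may{l}(\may{c}\top\land\only\{c\}),
\]
where the \emph{tantum} $\only\{c\}$ rules out every alternative to $c$.
Entailment between conjunctions of such reports is trivial to decide.

Now let the speakers acquire the words ``not'', ``if'' and ``or''. Which
principles of logic are they entitled to? We show that no effective proof
system generates exactly these principles. They are as hard to recognise as
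the true $\Pi^1_1$ sentences of second-order arithmetic.

\subsection{Negation from incompatibility}

On Brandom's account \cite{brandom}, logical words make explicit relations
that already hold between non-logical claims. The negation of a claim is the
weakest claim incompatible with it. Peregrin \cite{peregrin} observed that the
minimal rules expressing this idea are those of intuitionistic negation. The
matching semantics is Kripke's: a body of information supports $\neg\alpha$
when no consistent addition to it supports $\alpha$.

Evans and Berger built a concrete language of incompatible claims to go with
this account. They noticed that excluded middle fails for a negation defined
from the tantum, and they put the fate of that law first among their open
problems. We ask the wider question of which laws do hold.

Every intuitionistic law holds, but there can be more. With two colours, for
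example, any question with three open answers can be narrowed down to exactly
two. Walk from a colouring that gives one answer to a colouring that gives
another, one light at a time, and leave open only a light at which the answer
changes. With three colours this fails, since the question may be the colour
of a single light. So the logic can see something of the geometry of the space
of colourings. We shall find that it sees enough to define the natural
numbers.

\subsection{Two notions of logical truth}

A schema such as $p\lor\neg p$ can be read in two ways. Its variables may
range over the finite \emph{sentences} of the language. We write $\Law$ for
the set of schemata that are valid on this reading. Or they may range over all
\emph{propositions}, that is, all properties of finite bodies of information
that persist when information is added. We write $\Log$ for the schemata valid
on this second reading, which is the usual notion of the logic of a Kripke
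frame. Our results are as follows. There are always infinitely many lights.

\begin{center}
\begin{tabular}{l|l|l}
Language & $\Law$ & $\Log$\\
\hline
$k$ colours, $2\leq k<\omega$ & $\Pi^0_1$-complete & $\Pi^1_1$-complete\\
$\omega$ colours & not determined here & intuitionistic\\
cathoristic, two or more actions & $\Pi^0_1$-complete & intuitionistic
\end{tabular}
\end{center}

\noindent The main result is the top right entry. With only one colour there
are no conflicts, and both readings are known to give the decidable logic of
weak excluded middle (see Section~\ref{related}). So high undecidability
arises exactly when there are incompatible colours, but only finitely many.

The undecidability of the top left entry for $k=2$ is due to Xiao
\cite{xiaoCheq}, who derived it from the recent undecidability of Medvedev's
logic \cite{AK,pawlowski}. Both of those logics are co-recursively enumerable.
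The logic in our main theorem is not even arithmetical.

\subsection{Outline}

Section~\ref{prelim} fixes notation, and Section~\ref{languages} defines the
languages. Section~\ref{main} proves the results on finitely many colours.
Section~\ref{laws} treats the laws of cathoristic logic, and
Section~\ref{complete} proves the two completeness results. We end with
related work and open problems. One routine proof is in the appendix.

\section{Mathematical preliminaries}\label{prelim}

\PARAGRAPH{Frames}
\emph{Schemata} are built from propositional variables using
$\bot,\land,\lor,\to$, and $\neg\alpha$ abbreviates $\alpha\to\bot$. A
\emph{frame} is a partial order with a least element, the \emph{root}. Its
elements are \emph{states}. If $s\leq t$, then $t$ \emph{extends} $s$, and the
extensions of $s$ form its \emph{cone}. A \emph{valuation} assigns an upward
closed set of states to each variable. A state \emph{forces} a variable if it
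lies in that set. No state forces $\bot$, the clauses for $\land$ and $\lor$
are pointwise, and $s$ forces $\alpha\to\beta$ if every extension of $s$ that
forces $\alpha$ forces $\beta$. We write $\Log(F)$ for the set of schemata
forced everywhere in $F$ under every valuation.

A \emph{p-morphism} is a monotone map $f$ such that every extension of $f(s)$
is the image of an extension of $s$. We use the following standard facts
\cite{CZ}. Forcing is preserved by extension, and forcing at $s$ depends only
on the cone of $s$. If a valuation is pulled back along a p-morphism $f$, then
$s$ and $f(s)$ force the same schemata. Intuitionistic logic $\IPC$ is
contained in every $\Log(F)$, and a schema outside $\IPC$ fails on a finite
tree.

\PARAGRAPH{Tilings}
A \emph{tiling system} is a tuple $\mathcal D=(D,H,V,d_\circ,d_*)$, where $D$
is finite, $H,V\subseteq D^2$ and $d_\circ,d_*\in D$. A \emph{tiling} of a
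grid is a map $\tau$ from the grid to $D$ such that
\[
  (\tau(a,b),\tau(a+1,b))\in H
  \qquad\text{and}\qquad
  (\tau(a,b),\tau(a,b+1))\in V
\]
whenever these cells exist. We use three problems. Completeness always refers
to many-one reductions.
\begin{itemize}
\item A \emph{recurrent} tiling is a tiling of $\NN^2$ with
$\tau(0,0)=d_\circ$, and $\tau(0,n)=d_*$ for infinitely many $n$. Its
existence is $\Sigma^1_1$-complete \cite{harel}. (To add the condition at the
origin to Harel's problem, take $d_\circ=d_*$ and discard initial rows.)
\item A \emph{finite} tiling is a tiling of some $\{0,\dots,n\}^2$ with
$\tau(0,0)=d_\circ$ and $\tau(0,n)=d_*$. Its existence is
$\Sigma^0_1$-complete, by the usual simulation of Turing machines \cite{boas}.
Rows are configurations, each cell records on which side the head lies, and
$d_*$ shows the halted head on the first cell of an erased tape.
\item A \emph{periodic} tiling is a tiling of some torus
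$\ZZ_m\times\ZZ_n$. Its existence is $\Sigma^0_1$-complete \cite{GK}.
\end{itemize}

\PARAGRAPH{Cubes}
Fix a finite $k\geq2$ and a finite or countable set $L$. A \emph{space} over
$L$ is the set $W$ of all functions $L\to\ZZ_k$ that differ from some fixed
function in finitely many places. Its members are \emph{points}. Two points
are \emph{neighbours} if they differ in exactly one place. For finite
$J\subseteq L$, the points that agree with a given point outside $J$ form a
\emph{cube}, which is a \emph{line} if $|J|=1$. A coordinate \emph{affects} a
function on $W$ if the function is non-constant on some line in that
direction.

For a finite partial function $s$ from $L$ to $\ZZ_k$, let $W_s$ be the set of
points extending $s$. It is non-empty, and any two of its points are joined by
a sequence of lines inside $W_s$. A partition of $L$ into three \emph{blocks}
$L_1,L_2,L_3$, possibly empty, identifies $W$ with a product
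$X_1\times X_2\times X_3$ of spaces over the blocks. Each $W_s$ is then a
product as well.

\section{Languages of incompatible claims}\label{languages}

\subsection{Syntax}

Let $1\leq k\leq\omega$. The basic formulae of the \emph{colour language} are
the reports ``light $l$ shows colour $c$'', for $l\in\NN$ and $c<k$. The basic
formulae of the \emph{cathoristic language} over a set $\Sigma$ of actions are
those of \cite{EB}:
\[
  \phi\ ::=\ \top\ \mid\ \phi\land\phi\ \mid\ \may{a}\phi\ \mid\ \only A
  \qquad(a\in\Sigma,\ A\subseteq\Sigma\text{ finite}).
\]
In either language, a \emph{sentence} is the result of substituting basic
formulae for the variables of a schema.

\subsection{Semantics}

In each language, the states are the consistent finite conjunctions of its
basic formulae, up to equivalence, ordered by strength. They can be described
concretely.

\begin{definition}
The frame $\COL_k(L)$ consists of the finite partial functions from $L$ to
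$\{c\mid c<k\}$, ordered by inclusion. We write $\COL_k$ for $\COL_k(\NN)$. A
state $s$ forces ``$l$ shows $c$'' if $s(l)=c$.
\end{definition}

\begin{definition}
The states of $\TREE$ are the pairs $(P,\lambda)$ in which
$P\subseteq\Sigma^*$ is finite, non-empty and prefix-closed, and for each
$w\in P$ the label $\lambda(w)$ is $\Sigma$ or a finite subset of $\Sigma$,
and contains every $a$ with $wa\in P$. We put $(P,\lambda)\leq(P',\lambda')$
if $P\subseteq P'$ and $\lambda'(w)\subseteq\lambda(w)$ for all $w\in P$.

A node $w$ satisfies $\may{a}\phi$ if $wa\in P$ and $wa$ satisfies $\phi$. It
satisfies $\only A$ if $\lambda(w)\subseteq A$. The clauses for $\top$ and
$\land$ are the usual ones. A state forces a basic formula if its empty word
satisfies that formula.
\end{definition}

\noindent The states of $\TREE$ are the finite tree models of \cite{EB}. They
correspond to satisfiable formulae by the functions $\mathsf{simpl}$ and
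$\mathsf{char}$ of that paper. For basic $\phi$, a state forces $\neg\phi$
exactly when it is incompatible with $\phi$.

\begin{definition}
Let $F$ be $\COL_k$ or $\TREE$. A schema is a \emph{law} of $F$ if every
result of substituting sentences for its variables is forced everywhere in
$F$. The set of laws is $\Law(F)$.
\end{definition}

\noindent Clearly $\IPC\subseteq\Log(F)\subseteq\Law(F)$. For finite $k$ we
have
\begin{equation}\label{lawfinite}
  \Law(\COL_k)\ =\ \bigcap_{L\text{ finite}}\Log(\COL_k(L)).
\end{equation}
Indeed, restriction to a finite $L$ is a p-morphism onto $\COL_k(L)$. A
sentence mentions only finitely many lights, and every upward closed subset of
$\COL_k(L)$ is defined by a finite disjunction of conjunctions of reports.

\section{Colour exclusion is highly undecidable}\label{main}

\begin{theorem}\label{thm:main}
Let $2\leq k<\omega$.
\begin{enumerate}
\item $\Log(\COL_k)$ is $\Pi^1_1$-complete.
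\item $\Law(\COL_k)$ is $\Pi^0_1$-complete.
\end{enumerate}
\end{theorem}

\noindent A schema cannot name a light, so all structure has to be extracted
from an unknown valuation. We do this in three steps. First we make the lights
split into three independent blocks. Then we make each block hold a number.
The numbers we need are standard ones, because they are reached from zero by
changing finitely many lights. Finally we make the numbers unbounded, by
letting two blocks take turns to overtake each other while the third must
remain able to overtake both.

For the rest of this section, fix $k$ and a tiling system $\mathcal D$.

\subsection{Profiles}

A profile is a finite description of three numbers, some of which may be
undefined.

\begin{definition}
A \emph{label} consists of a \emph{key} in $\ZZ_k^2$ and a \emph{status}. The
status is either \emph{off}, or \emph{on} together with any subset of the two
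flags \emph{zero} and \emph{marked}. A \emph{profile} $\kappa$ consists of
labels $g_1,g_2,g_3$, a total preorder $\preceq$ on the indices whose labels
are on, and a tile $d_{ij}\in D$ for all such indices $i,j$. Writing $\approx$
and $\prec$ for the equivalence and strict order given by $\preceq$, we
require:
\begin{itemize}
\item[(P1)] Equivalent indices have the same status. If $i\approx i'$ and
$j\approx j'$, then $d_{ij}=d_{i'j'}$.
\item[(P2)] If $i$ is zero and $j$ is on, then $i\preceq j$. In this case
$d_{ij}=d_\circ$ if $j$ is zero, and $d_{ij}=d_*$ if $j$ is marked.
\end{itemize}
\end{definition}

\noindent The next definition says what may happen when one light changes.

\begin{definition}
Profiles $\kappa,\kappa'$ are \emph{adjacent} if the following conditions
hold, and also hold with $\kappa$ and $\kappa'$ exchanged. Here $i,j,l$ range
over the indices that are on in both.
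\begin{itemize}
\item[(A1)] If $g_i=g'_i$ and $g_j=g'_j$, then $d_{ij}=d'_{ij}$, and
$i\preceq j$ iff $i\preceq' j$.
\item[(A2)] If $i\prec j$, then $i\preceq' j$.
\item[(A3)] If $i,j,l$ are distinct, $g_j=g'_j$, $g_l=g'_l$, $l\approx i$ and
$l\prec' i$, then $(d_{ij},d'_{ij})\in H$ and $(d_{ji},d'_{ji})\in V$.
\end{itemize}
A set $K$ of profiles is \emph{permitted} if it is non-empty and:
\begin{itemize}
\item[(K1)] If $|K|\leq k$, then any two members of $K$ are adjacent.
\item[(K2)] Each $g_i$ takes on $K$ either one value or at least $k$ values.
\item[(K3)] For $i\neq j$, every value of $g_i$ on $K$ occurs together with
every value of $g_j$ on $K$.
\end{itemize}
\end{definition}

\noindent Note that every profile is adjacent to itself.

There are finitely many profiles. Take a variable $p_\kappa$ for each. Given a
valuation, the \emph{spectrum} $\spec(s)$ of a state is the set of $\kappa$
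such that some extension of $s$ forces $p_\kappa$. Borrowing the tantum
notation, put
\[
  \only K\ =\ \bigwedge_{\kappa\notin K}\neg p_\kappa ,
  \qquad
  \Gamma\ =\ \bigwedge_{\kappa\neq\kappa'}\neg(p_\kappa\land p_{\kappa'})
  \ \land\bigwedge_{K\text{ not permitted}}
  \Bigl(\only K\to\bigvee_{\kappa\in K}\neg p_\kappa\Bigr).
\]
A state $s$ forces $\only K$ iff $\spec(s)\subseteq K$. So $\Gamma$ holds
everywhere iff no state forces two of the $p_\kappa$ and every spectrum is
permitted. In that case a state forcing $p_\kappa$ has spectrum $\{\kappa\}$,
and hence $s$ forces $\neg\only K$ iff $\spec(s)\cap K=\emptyset$.

\subsection{From valuations to tilings}

The lemmas of this subsection and the next are proved in
Section~\ref{lemmaproofs}.

\begin{lemma}\label{lem:factor}
Let $L$ be finite or countable, and suppose $\Gamma$ holds everywhere in
$\COL_k(L)$ under some valuation. Then there are a space $W$ over $L$, a
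partition of $L$ giving $W=X_1\times X_2\times X_3$, and a map $\kappa$ from
$W$ to profiles, such that:
\begin{enumerate}
\item $\spec(s)=\kappa(W_s)$ for every state $s$.
\item Neighbours have adjacent profiles.
\item The label $g_i$ of $\kappa(x_1,x_2,x_3)$ depends only on $x_i$.
\end{enumerate}
\end{lemma}

\noindent So we may call an element of $X_i$ on, zero or marked. Let
$x\in X_i$ and $y\in X_j$ be on, with $i\neq j$. By (A1), changing the third
component one light at a time alters neither the comparison of $i$ with $j$
nor the tile $d_{ij}$. We may therefore write $x\preceq y$ and $d(x,y)$. Call
$x\in X_i$ \emph{grounded} if it is joined to a zero element by a path of
neighbours in $X_i$, all of which are on.

\begin{lemma}\label{lem:rank}
In the setting of Lemma~\ref{lem:factor}, suppose each $X_i$ has a zero
element. Then there are a non-empty initial segment $I\subseteq\NN$, a rank
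$\rho(x)\in I\cup\{\infty\}$ for every element $x$ that is on, and a tiling
$\tau$ of $I^2$ with $\tau(0,0)=d_\circ$, such that:
\begin{itemize}
\item[(R1)] Each $X_i$ has elements of every rank in $I$.
\item[(R2)] If $x,y$ are on, lie in different factors, and at least one has
finite rank, then $x\preceq y$ iff $\rho(x)\leq\rho(y)$.
\item[(R3)] For some $l$, every grounded element of $X_l$ has finite rank.
\item[(R4)] If a marked element has finite rank $b$, then $\tau(0,b)=d_*$.
\end{itemize}
\end{lemma}

\subsection{From tilings to valuations}

For the converse direction we must store a number in a block of lights.

\begin{definition}
Let $X$ be the space of finitely supported colourings of a set of lights. A
\emph{counter} is a map $\key:X\to\ZZ_k^2$ together with a partial map $\hgt$
from $X$ to $\NN$, the \emph{height}, satisfying the following. In the first
two conditions, ``undefined'' counts as a value.
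\begin{itemize}
\item[(C1)] Every point lies in some $X_s$ on which $\key$ and $\hgt$ are
constant.
\item[(C2)] On each line, either $\key$ is injective, or $\key$ and $\hgt$ are
both constant.
\item[(C3)] If two neighbours have defined heights, these differ by at most
$1$.
\end{itemize}
\end{definition}

\noindent If heights were defined everywhere, (C1) and (C3) would make them
bounded. This is why profiles have the status ``off''.

\begin{lemma}\label{lem:counter}
\leavevmode
\begin{enumerate}
\item For each $n$ there is a counter on $n$ lights whose height is defined
everywhere and has range $\{0,\dots,n\}$.
\item There is a counter on a countably infinite set of lights such that, for
each $m\geq1$, the height is defined throughout some $X_s$ and has range
$\{0,\dots,m\}$ there.
\end{enumerate}
\end{lemma}

\noindent Suppose $I$ is an initial segment of $\NN$, and $\tau$ tiles $I^2$
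with $\tau(0,0)=d_\circ$. Take three disjoint copies of a counter with heights
in $I$, and let $W=X_1\times X_2\times X_3$. The profile $\kappa(x_1,x_2,x_3)$
is defined as follows. Index $i$ has key $\key(x_i)$. It is on if $\hgt(x_i)$
is defined, zero if $\hgt(x_i)=0$, and marked if $\tau(0,\hgt(x_i))=d_*$. The
preorder compares heights, and $d_{ij}=\tau(\hgt(x_i),\hgt(x_j))$. Conditions
(P1) and (P2) are immediate. The \emph{standard valuation} makes $p_\kappa$
true at $s$ iff all points of $W_s$ have profile $\kappa$.

\begin{lemma}\label{lem:standard}
Under the standard valuation, $\spec(s)=\kappa(W_s)$ for all $s$, and $\Gamma$
holds everywhere.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\On_i$, $\Zero_i$ and $\Mark_i$ be the sets of profiles in which $i$ is
on, zero and marked, respectively. Let $\Less_{ij}$ be the set of those in
which $i,j$ are on and $i\prec j$. Let $\Top_l$ be the set of those in which
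$l$ is marked and $i\prec l$ for every other index $i$ that is on.

A cone of $\COL_k(L)$ is again a frame $\COL_k(L')$. So when an implication is
refuted, we may assume that its antecedent holds everywhere and its consequent
fails at the root.

\subsubsection*{Part 1}

Forcing is arithmetical in the valuation, once the truth sets of the
subformulae are supplied. Hence $\Log(\COL_k)$ is $\Pi^1_1$.

For hardness, take new variables $u_1,u_2,u_3$. For $\{i,j,l\}=\{1,2,3\}$, let
$\mathcal K_l=\{\On_i,\On_j,\Less_{ij},\Less_{ji}\}$, and put
\begin{align*}
  \Delta_l\ &=\ \bigwedge_{K\in\mathcal K_l}
     \bigl((\only K\to u_l)\to(\neg\only K\lor u_l)\bigr)\\
   &\qquad\land\ \bigl((\only\On_l\to(\neg\only\Zero_l\lor\neg\only\Top_l))
     \to u_l\bigr),\\[1mm]
  \Phi\ &=\ (\Gamma\land\Delta_1\land\Delta_2\land\Delta_3)
     \to(u_1\lor u_2\lor u_3).
\end{align*}
Call a state \emph{$l$-free} if it does not force $u_l$. Restrictions of
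$l$-free states are $l$-free. When $\Gamma$ holds everywhere, $\Delta_l$ holds
everywhere iff:
\begin{itemize}
\item[(F1)] If $s$ is $l$-free and $\spec(s)$ meets $K\in\mathcal K_l$, then
$s$ has an $l$-free extension whose spectrum is contained in $K$.
\item[(F2)] Every $l$-free state has an extension whose spectrum is contained
in $\On_l$ and meets both $\Zero_l$ and $\Top_l$.
\end{itemize}
The schema $\Phi$ is computable from $\mathcal D$. We show that it is
refutable in $\COL_k$ iff $\mathcal D$ has a recurrent tiling.

\PARAGRAPH{A recurrent tiling gives a refutation}
Use the standard valuation built from Lemma~\ref{lem:counter}(2), and make
$u_l$ true at the states that colour some light of block $l$. The root forces
no $u_l$, and $\Gamma$ holds by Lemma~\ref{lem:standard}.

For (F1), choose a point of $W_s$ with profile in $K$. By (C1), adding
finitely many of its values in the two blocks other than $l$ fixes the heights
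of those blocks. The resulting state is $l$-free, and its spectrum is
contained in $K$.

For (F2), extend an $l$-free state within the other two blocks so as to fix
their heights, defined or not. Choose $m\geq1$, larger than those that are
defined, with $\tau(0,m)=d_*$. Block $l$ is untouched, so we can add the state
that Lemma~\ref{lem:counter}(2) provides for $m$. Then $l$ is always on,
height $0$ gives a profile in $\Zero_l$, and height $m$ gives one in $\Top_l$.

\PARAGRAPH{A refutation gives a recurrent tiling}
Suppose $\Gamma$ and all the $\Delta_l$ hold everywhere, and the root is
$l$-free for every $l$. Apply Lemma~\ref{lem:factor}. By (F2) at the root,
each factor has a zero element, so Lemma~\ref{lem:rank} applies. It suffices
to show that $\tau(0,b)=d_*$ for infinitely many $b\in I$, for then $I=\NN$.

Suppose not, and let $n\in I$ bound all such $b$. Take $l$ as in (R3). By
(R4),
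\begin{equation}\label{bound}
  \text{every grounded marked element of $X_l$ has rank at most $n$.}
\end{equation}
For $j\neq l$, say that a state $s$ \emph{reaches $a$ in block $j$} if it is
$l$-free and, at every point of $W_s$, the component $x_j$ is on and has rank
at least $a$. Rank $\infty$ is allowed. If $s$ has this property then so does
its restriction to $L_j$, because $W_s$ is a product.

We claim that every $a\leq n$ is reached in some block $j\neq l$. For $a=0$,
apply (F1) to the root and $\On_j$. Now suppose $s$ reaches $a<n$ in block
$j$. We may assume that $s$ colours only lights of $L_j$. If no point of $W_s$
has $\rho(x_j)=a$, then $s$ reaches $a+1$. Otherwise let $i$ be the third
index. As $s$ does not constrain $x_i$, by (R1) some point of $W_s$ has
$\rho(x_j)=a$ and $\rho(x_i)=a+1$. So $\spec(s)$ meets $\Less_{ji}$, and (F1)
gives an $l$-free $t\geq s$ with $\spec(t)\subseteq\Less_{ji}$. At every point
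of $W_t$ we have $x_j\prec x_i$ and $\rho(x_j)\geq a$. By (R2) this excludes
$\rho(x_i)\leq a$. So $t$ reaches $a+1$ in block $i$, proving the claim.

Let $s$ reach $n$ in block $j$, and let $t\geq s$ be given by (F2). The
$l$-components of the points of $W_t$ are all on, form a connected set, and
include a zero element. So they are all grounded. Choose a point of $W_t$ with
profile in $\Top_l$. Its component $x_l$ is grounded and marked, and
$x_j\prec x_l$. But $\rho(x_l)\leq n\leq\rho(x_j)$ by (\ref{bound}), which
contradicts (R2).

\subsubsection*{Part 2}

By (\ref{lawfinite}), $\Law(\COL_k)$ is $\Pi^0_1$. Consider the schema
\[
  \Bigl(\Gamma\land\bigwedge_{i}\only\On_i\Bigr)\ \to\
  \bigvee_i(\neg\only\Zero_i\lor\neg\only\Mark_i).
\]
If $\mathcal D$ has a finite tiling, the standard valuation built from
Lemma~\ref{lem:counter}(1) refutes it over finitely many lights. Conversely,
suppose it is refuted. Then in Lemma~\ref{lem:factor} all elements are on, and
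each factor has a zero element and a marked element. Factors are connected, so
all elements are grounded. By (R3) some marked element has finite rank $b$,
and by (R4) the restriction of $\tau$ to $\{0,\dots,b\}^2$ is a finite tiling.
\qed

\begin{corollary}
The following are $\Pi^1_1$-complete.
\begin{enumerate}
\item The set of schemata valid in the Heyting algebra of Scott-open subsets
of Plotkin's domain $\mathbb T^\omega$.
\item The modal logic of the Kripke frame $(\COL_k,\subseteq)$, for
$2\leq k<\omega$.
\end{enumerate}
\end{corollary}
\begin{proof}
The domain $\mathbb T^\omega$ consists of all partial functions from $\NN$ to
$\{0,1\}$ \cite{plotkin}. Its Scott-open sets correspond to the upward closed
sets of its finite elements, and these elements form $\COL_2$. In the second
item, the upper bound is as before, and hardness follows by G\"odel's
translation \cite{CZ}.
\end{proof}

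\subsection{Proofs of Lemmas \ref{lem:factor}--\ref{lem:standard}}
\label{lemmaproofs}

\subsubsection{Proof of Lemma \ref{lem:factor}}

We first show that labels which remain logically independent, whatever we
learn, must concern different lights.

\begin{lemma}\label{lem:indep}
Let $g,h$ be functions on $\ZZ_k^n$, each of which is constant or injective on
every line. Suppose that on every cube, every value of $g$ occurs together
with every value of $h$. Then no coordinate affects both $g$ and $h$.
\end{lemma}
\begin{proof}
Take a counterexample with $n$ least, in which the first coordinate affects
both. Then $n\geq2$, since one line cannot hold $k^2$ pairs of values. Write
$g_c(u)=g(c,u)$ and $h_c(u)=h(c,u)$. By minimality,
\begin{equation}\label{slices}
  \text{for each $c$, no coordinate affects both $g_c$ and $h_c$.}
\end{equation}
Let $A$ be the set of $u\in\ZZ_k^{n-1}$ for which $c\mapsto g_c(u)$ is
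injective, and define $B$ in the same way from $h$. Both are non-empty. Any
$u\in A$ and $v\in B$ differ in every coordinate, since fixing a shared value
would give a smaller counterexample. Fix such $u$ and $v$, and let
$Q=\prod_j\{u_j,v_j\}$. Then $A\cap Q=\{u\}$ and $B\cap Q=\{v\}$. So the
functions $g_c$ all agree on $Q\setminus\{u\}$ and are pairwise different at
$u$. The same holds for the $h_c$ and $v$.

\CASE{$k\geq3$} Let $u'$ and $v'$ be the neighbours of $u$ and $v$ in $Q$ in
one fixed direction. We have $g_c(u)\neq g_c(u')$ for all but at most one $c$,
and $h_c(v)\neq h_c(v')$ for all but at most one $c$. Some $c$ satisfies both,
contradicting (\ref{slices}).

\CASE{$k=2$} Now $Q=\ZZ_2^{n-1}$. Compose $g$ and $h$ with maps to $\{0,1\}$
that keep $g_0(u)\neq g_1(u)$ and $h_0(v)\neq h_1(v)$. This preserves the
hypotheses and everything said above. As $g_0$ and $g_1$ differ at just one
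point, one of them, $g_c$, takes the value $1$ an odd number of times. Every
coordinate affects such a function, so $h_c$ is constant by (\ref{slices}).
Likewise every coordinate affects some $h_{c'}$, and $g_{c'}$ is constant.
Thus $c\neq c'$. It follows that $g$ is constant except at $(c,u)$, and $h$ is
constant except at $(c',v)$. Their exceptional values never occur together, a
contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:factor}]
Let $O\subseteq\ZZ_k^L$ be the set of total functions with a finite
restriction that forces some $p_\kappa$. It is open in the product topology,
and it is dense because spectra are non-empty. There are countably many
finitely supported $\delta\in\ZZ_k^L$. By Baire's theorem, some $v$ has
$v+\delta\in O$ for all of them. Let $W$ be the space of these points
$v+\delta$. For $w\in W$, let $\kappa(w)$ be the profile whose variable is
forced by a finite restriction of $w$. It is unique by $\Gamma$.

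If $t\geq s$ forces $p_\kappa$, then the points of $W_t\subseteq W_s$ have
profile $\kappa$. Conversely, if $w\in W_s$, then a large enough restriction
of $w$ extends $s$ and forces $p_{\kappa(w)}$. This proves the first item.

Let $Q\subseteq W$ be a cube with set $J$ of free coordinates. Choose a finite
$J'\supseteq J$ such that the restriction of each $w\in Q$ to $J'$ forces
$p_{\kappa(w)}$. Let $s$ be the common restriction of these points to
$J'\setminus J$. Then $Q\subseteq W_s$, and each point of $W_s$ agrees on $J'$
with a point of $Q$. Hence $\kappa(Q)=\spec(s)$, and this set is permitted.

Applied to lines, (K1) gives the second item, and (K2) shows that each label
is constant or injective on each line. If a light affected two labels, the two
lines witnessing this would lie in a common cube. By (K3) this contradicts
Lemma~\ref{lem:indep}. So put the lights affecting $g_i$ in $L_i$, and the
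remaining lights in $L_1$. The third item follows, since any two points differ
in finitely many places.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:rank}}

\begin{proof}
All elements mentioned in this proof are on. We assign ranks in stages,
maintaining (R2) with the unranked elements counted as having rank $\infty$.
Give rank $0$ to the zero elements. Then (R2) holds by (P1) and (P2).

Suppose ranks $0,\dots,a$ have been assigned, and each occurs in every factor.
If some $X_l$ has no unranked grounded element, stop, and put
$I=\{0,\dots,a\}$. Otherwise call an unranked element with a ranked neighbour
a \emph{boundary} element. Following a path from a zero element, we find a
boundary element $x_i^*$ in each $X_i$.

Let $x$ be a boundary element with ranked neighbour $x^-$. For every unranked
$y$ in another factor we have $x^-\prec y$, so $x\preceq y$ by (A2). In
particular, boundary elements of different factors are equivalent. Also
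$\rho(x^-)=a$. Otherwise an element $y$ of rank $a$ in another factor would
satisfy $x^-\prec y\prec x$, contrary to (A2).

Give rank $a+1$ to each unranked $x\in X_i$ with $x\approx x_j^*$, where
$j\neq i$. The two choices of $j$ give the same condition, by transitivity in
the profile of the point formed by $x$ and the other two chosen elements.
Every boundary element receives rank $a+1$.

To check (R2), let $x\in X_i$ have rank $a+1$, let $y\in X_j$ be unranked
before this stage, and let $l$ be the third index. In the profile of the point
formed by $x,y,x_l^*$, we have $x\approx x_l^*\preceq y$. Here
$x_l^*\approx y$ iff $y$ has received rank $a+1$. So $x\approx y$ in that
case, and $x\prec y$ otherwise. Comparisons with elements of rank at most $a$
were already correct.

If the process never stops, put $I=\NN$. Then every grounded element receives
a finite rank, by induction along its path. In both cases (R1)--(R3) hold.
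Moreover, whenever $a+1\in I$, each factor has neighbours of ranks $a$ and
$a+1$.

Define $\tau(a,b)=d(x,y)$, where $x\in X_1$ has rank $a$ and $y\in X_2$ has
rank $b$. If $z\in X_3$ has rank $a$, then $d(x,y)=d(z,y)$ by (R2) and (P1).
So the value does not depend on the choice of $x$. In the same way it does not
depend on the choice of $y$.

Let $x,x'\in X_1$ be neighbours of ranks $a,a+1$, and let $y\in X_2$ and
$z\in X_3$ have ranks $b$ and $a$. Condition (A3) for $(x,y,z)$ and $(x',y,z)$
gives $(\tau(a,b),\tau(a+1,b))\in H$. Using neighbours in $X_2$, and $z$ of
rank $b$, it gives the vertical condition. By (P2), $\tau(0,0)=d_\circ$.
Finally, if a marked element has finite rank $b$, then by (P1) so does a
marked element of $X_2$, and (P2) gives $\tau(0,b)=d_*$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:counter}}

\begin{proof}
For the first item, give the colouring $(c_1,\dots,c_n)$ the key
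$(0,c_1+\dots+c_n)$, and let its height be the number of non-zero $c_i$.

For the second, choose an operation $*$ on $\ZZ_k$ for which $0$ is absorbing
and the non-zero elements form a group. Multiplication by a fixed element is
then constant or bijective, according as that element is zero or not. Take
lights $a_n,b_n,c_n$ for $n\geq1$, and use the same letters for their colours.
For a finitely supported colouring, define
\[
  e_n\ =\ a_n*(b_n+e_{n+1}),
\]
with $e_n=0$ for all large $n$. Let $m\geq0$ be least such that $e_{m+1}=0$.
The key is
\[
  (e_1,\ c_1+\dots+c_m).
\]
The height is defined iff $m\geq1$ and $b_1=\dots=b_{m-1}=0$. It is then the
number of non-zero colours among $c_1,\dots,c_m$.

For (C1), choose $n$ with $a_n=0$. The lights of index at most $n$ determine
the key and the height.

For (C2), take a point on the line, with its value of $m$. For $n\leq m$ we
have $e_n\neq0$, so $a_n\neq0$ and $b_n+e_{n+1}\neq0$. Hence, for $n\leq m+1$,
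the value $e_1$ is an injective function of $e_n$ when the lights of smaller
index are fixed. There are three kinds of line.
\begin{itemize}
\item The line varies $a_n$ or $b_n$, with $n\leq m$. Then $e_n$ is injective
on it, and so is $e_1$.
\item It varies $a_n$ or $b_n$, with $n>m$. Then $e_{m+1}$ is a composite of
maps that are constant or bijective. If it is injective, so is $e_1$. If it is
constant, so are $e_1,\dots,e_m$, the number $m$, the key and the height.
\item It varies $c_n$. Then $m$ is constant. The key is injective if
$n\leq m$, and otherwise the key and the height are constant.
\end{itemize}

For (C3), take two points with defined heights and with values $m<m'$. The
first has $b_m\neq0$ and $e_{m+1}=0$, while the second has $b_m=0$ and
$e_{m+1}\neq0$. They differ at $b_m$ and at a light of larger index, so they
are not neighbours. Thus neighbours with defined heights have the same $m$,
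and (C3) follows.

Finally, given $m\geq1$, the required state sets $a_1=\dots=a_m=1$,
$a_{m+1}=0$, $b_1=\dots=b_{m-1}=0$ and $b_m=1$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:standard}}

\begin{proof}
The equality $\spec(s)=\kappa(W_s)$ follows from (C1), and no state forces two
of the $p_\kappa$. Neighbours differ in one block. By (C2), if the label of
that block is unchanged, then so is its height. By (C3), if the block is on at
both points, its height changes by at most $1$. As $\tau$ is a tiling,
(A1)--(A3) follow. So neighbours have adjacent profiles.

Let $K=\kappa(W_s)$. Since $W_s$ is a product, (K3) holds. A label that is not
constant on $W_s$ is not constant on some line in $W_s$, and is injective
there by (C2). This gives (K2). Similarly, if $|K|>1$, then some line in $W_s$
has $k$ different profiles. When $|K|\leq k$ these are all the members of $K$,
so (K1) holds.
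\end{proof}

\section{Excluded middle in cathoristic logic}\label{laws}

We turn to the full cathoristic language. Evans and Berger give complete proof
rules for entailment between its basic formulae. No recursive system can do
the same for its laws.

\begin{theorem}\label{thm:laws}
If $|\Sigma|\geq2$, then $\Law(\TREE)$ is $\Pi^0_1$-complete. It is already
$\Pi^0_1$-hard to recognise the laws of the form
\[
  \Theta\ \to\ \bigvee_{i=1}^4(q_i\lor\neg q_i).
\]
\end{theorem}

\noindent The argument of Section~\ref{main} does not apply, because settling
one question in a tree opens new questions beneath it. This time we exploit
that nesting.

\subsection{Reduction to finite frames}

Let $E$ be a finite, non-empty, prefix-closed set of words. A state of the
frame $F(E)$ declares some words of $E$ \emph{present} and some others
\emph{excluded}. The empty word is present, and the parent of any other
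declared word is present. Extending a state means adding declarations. A
\emph{slot} is an undeclared word of $E$ whose parent is present. The maximal
extensions of a state are its \emph{completions}.

The cone of a state is a product, with one factor for each slot, recording
what is declared at and below that slot. The root of the factor leaves the
slot \emph{open}. It has two immediate successors, which make the slot present
and excluded. The second of these is maximal in the factor.

For finite non-empty $S\subseteq\Sigma$, let $E(S,n)$ consist of the words
over $S$ of length at most $n+1$. If $S\neq\Sigma$, add the words $w\bullet$
for $w\in S^*$ of length at most $n$. The new letter $\bullet$ stands for
``some other action''. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:finite}
$\Law(\TREE)=\bigcap_{S,n}\Log(F(E(S,n)))$.
\end{lemma}

\noindent Up to isomorphism these finite frames can be listed effectively. So
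$\Law(\TREE)$ is $\Pi^0_1$.

\subsection{Proof of Theorem \ref{thm:laws}}

We reduce the periodic tiling problem to refutability. Indices $1,2$ stand for
even and odd columns, and $3,4$ for even and odd rows. Let
$N=\{(1,2),(2,1),(3,4),(4,3)\}$. Take variables $q_1,\dots,q_4$, variables
$\nxt_{ij}$ for $(i,j)\in N$, and variables $\tile^d_{ij}$ for $i\in\{1,2\}$,
$j\in\{3,4\}$ and $d\in D$. Write $M_i$ for $q_i\lor\neg q_i$, and $M$ for
$M_1\lor\dots\lor M_4$. Let $\Theta$ be the conjunction of the following.
\begin{enumerate}
\item $\neg(\ell_1\land\dots\land\ell_4)\to M$, for each choice of
$\ell_i\in\{q_i,\neg q_i\}$.
\item $((v\lor\neg v)\to M_l)\to M_l$, for each variable $v$ with subscripts
$i,j$ and each $l\notin\{i,j\}$.
\item $\neg\nxt_{ij}\to M_j$, for $(i,j)\in N$.
\item $\neg\neg\chi$, where $\chi$ says classically that, for all
$i,i'\in\{1,2\}$ and $j,j'\in\{3,4\}$ with $i\neq i'$ and $j\neq j'$: exactly
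one $d$, the tile at $ij$, makes $\tile^d_{ij}$ true; if $\nxt_{ii'}$, then
the tiles at $ij$ and $i'j$ form a pair in $H$; and if $\nxt_{jj'}$, then the
tiles at $ij$ and $ij'$ form a pair in $V$.
\end{enumerate}

\PARAGRAPH{A refutation gives a periodic tiling}
Suppose $\Theta\to M$ fails in some $F(E)$. Let $s$ be maximal among the
states that force $\Theta$ but not $M$. Forcing at a completion is classical.
By item 1, all sixteen truth assignments to the $q_i$ occur at completions of
$s$.

Consider a slot of $s$. Its two immediate successors force $M$, so they force
literals $\ell$ and $\ell'$ in the $q_i$. Every completion satisfies
$\ell\lor\ell'$, so these literals are $q_i$ and $\neg q_i$ for some $i$. Say
that the slot \emph{controls} $q_i$. Two slots cannot control the same
variable, since they can be declared independently. Excluding all slots gives
a completion, and no other completion has the same values for the controlled
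variables. As all sixteen assignments occur, every $q_i$ is controlled.

So $s$ has exactly four slots, which we number accordingly. An extension of
$s$ forces $M_i$ iff slot $i$ is not open in it. The completions of $s$ form a
product $Y_1\times\dots\times Y_4$ of finite sets.

Let $t\geq s$ leave slot $l$ open and complete the other three. Then $t$ is
its own only extension that does not force $M_l$. So item 2 makes $t$ force
$v\lor\neg v$ whenever $l$ is not a subscript of $v$. It follows that the
value at $(y_1,\dots,y_4)$ of a variable with subscripts $i,j$ depends only on
$y_i$ and $y_j$. By item 3, for $(i,j)\in N$, every $y_i\in Y_i$ has a
successor $y_j\in Y_j$ making $\nxt_{ij}$ true. Following successors gives a
cycle alternating between $Y_1$ and $Y_2$, and another alternating between
$Y_3$ and $Y_4$. By item 4, the tiles on the product of these cycles form a
periodic tiling.

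\PARAGRAPH{A periodic tiling gives a refutation}
By repeating the pattern, we may assume that $\tau$ tiles $\ZZ_{2m}^2$. Let
$S=\{a,b\}$ with $a\neq b$. In $F(E(S,n))$, take the state in which the empty
word, $a$ and $b$ are present, and their $\bullet$-children, if any, are
excluded. Its slots are $aa,ab,ba,bb$. For large $n$, each of the
corresponding sets $Y_i$ has at least $m$ elements. Choose maps $f_i$ from
$Y_i$ onto the even residues for $i=1,3$, and onto the odd residues for
$i=2,4$.

At a completion $(y_1,\dots,y_4)$, make $q_i$ true iff slot $i$ is present,
$\nxt_{ij}$ true iff $f_j(y_j)=f_i(y_i)+1$, and $\tile^d_{ij}$ true iff
$\tau(f_i(y_i),f_j(y_j))=d$. Make a variable true at a state of the cone iff
it is true at all completions of that state.

Then $M_i$ holds iff slot $i$ is not open. So only the root of the cone fails
to force $M$, and item 1 holds. Item 2 holds because a state with slot $l$
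open can be extended by completing the other slots, which decides $v$. Item 3
holds because $f_j$ is onto, and item 4 because $\tau$ is a tiling. So
$\Theta\to M$ is refuted. By Lemma~\ref{lem:finite}, it is a law iff there is
no periodic tiling. \qed

\section{When intuitionistic logic is complete}\label{complete}

In Section~\ref{main}, a single open light left room for only $k$ answers.
Here are two frames in which a single open question leaves unlimited room.

\begin{theorem}\label{thm:ipc}
$\Log(\COL_\omega)=\IPC$. If $|\Sigma|\geq2$, then $\Log(\TREE)=\IPC$.
\end{theorem}

\noindent A \emph{slot} of $(P,\lambda)\in\TREE$ is a word $wc\notin P$ with
$w\in P$ and $c\in\lambda(w)$. A state without slots is maximal. A
\emph{context} is a state with exactly one slot. The cone of a context
consists of the context itself, the maximal state that excludes its slot, and
a copy of $\TREE$ in which the slot is filled. We use the following lemma.

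\begin{lemma}\label{lem:gates}
If $|\Sigma|\geq2$, there is a set of contexts, called \emph{gates}, each
carrying a natural number, such that:
\begin{enumerate}
\item Distinct gates have no common extension.
\item A non-maximal state that extends no gate lies below gates of all
sufficiently large numbers.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ipc}]
It suffices to find a p-morphism onto each finite tree $Q$. We use induction
on $Q$. The one-point tree is trivial, so let $Q_0,\dots,Q_{m-1}$ be the
subtrees immediately above the root, and let $f_i$ be a p-morphism onto $Q_i$.

\CASE{$\COL_\omega$} Divide the lights other than $0$ into infinite blocks
$B_0,B_1,\dots$, each identified with $\NN$. If $s(0)$ is undefined, send $s$
to the root of $Q$. If $s(0)=n$, apply $f_{n\bmod m}$ to the restriction of
$s$ to $B_n$. This map is monotone. A state with $s(0)$ undefined touches only
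finitely many blocks, so it has extensions mapped to every point of every
$Q_i$. Hence the map is a p-morphism onto $Q$.

\CASE{$\TREE$} Map the cone of a gate numbered $n$ onto $Q_i$, where
$i=n\bmod m$. To do so, use $f_i$ on the copy of $\TREE$, send the gate to the
root of $Q_i$, and send the remaining maximal state to a leaf of $Q_i$. These
cones are disjoint. Of the states outside them, send the maximal ones to a
leaf of $Q$, and the others to its root. This is monotone, and it is a
p-morphism by Lemma~\ref{lem:gates}(2). The root of $\TREE$ has at least two
slots, so it goes to the root of $Q$, and the map is onto.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gates}]
The contexts below a context $C$ are obtained by cutting $C$ at a non-empty
prefix of its slot, which becomes the new slot. Fix distinct actions $a,b$.
Call a context \emph{heavy}, with number $n$, if:
\begin{itemize}
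\item its slot is $wa$, where $w$ ends in $a$;
\item its nodes at or below $wb$ are exactly $wb,\dots,wb^n$;
\item this \emph{chain} contains more than half of its nodes.
\end{itemize}
The gates are the minimal heavy contexts. Every heavy context extends a gate.

Suppose gates $C,C'$, with slots $wa,w'a$, have a common extension. If one
slot is a prefix of the other, then $C$ and $C'$ are comparable, and hence
equal. Otherwise $w\neq w'$, and the two chains are disjoint because $w$ and
$w'$ end in $a$. Neither chain lies below the other gate's slot, so each gate
contains both chains. Each chain is then longer than the other, which is
absurd. This proves the first item.

Now let $s$ be non-maximal and extend no gate. We first find a context
$C\geq s$ that extends no gate. If $s$ has one slot, take $C=s$. Otherwise let
$u$ be the longest common prefix of all its slots, and choose two slots $h,h'$
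whose longest common prefix is $u$. Let $p$ be the number of nodes of $s$.
Obtain $C$ by adding the nodes $h',h'a,\dots,h'a^{p+1}$ and excluding every
slot except $h$.

Suppose $G\leq C$ is heavy. Its slot is a prefix of $h$. If that slot is a
prefix of $u$, then $G\leq s$, contrary to assumption. If not, then $G$
contains all the added nodes, at least $p+1$ of which end in $a$. At most
$p+1$ of its nodes end in $b$, so $G$ is not heavy after all.

Finally, let $h$ be the slot of $C$. Add the nodes $h,ha,hab,\dots,hab^n$, and
leave $haa$ as the only slot. For all large $n$ the result is heavy. The
contexts strictly below it are those at or below $C$, and the one with slot
$ha$. None of these is heavy, the last because $hb$ is not a node. So the
result is a gate with number $n$.
\end{proof}

\section{Related work}\label{related}

\subsection{Incompatibility semantics}

The programme of deriving logic from incompatibility is Brandom's
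\cite{brandom}, and its intuitionistic form is Peregrin's \cite{peregrin}.
They allow arbitrary systems of incompatibility. Cathoristic logic \cite{EB}
supplies a particular system, together with the order on finite models that we
have used as a Kripke frame. Evans and Berger also study an extension by
classical negation. Our results concern the intuitionistic connectives, and
schemata rather than individual sentences, so they are consistent with the
decision procedures in \cite{EB}.

\subsection{Medvedev's logic and chequered sets}

The closest results concern Medvedev's logic, the logic of finite Boolean
lattices with the top removed. Almeida and Knudstorp \cite{AK} and Pawlowski
\cite{pawlowski} proved it undecidable in 2026. The first of these papers also
proves the undecidability of Skvortsov's logic, which is defined by the
infinite versions of those frames. Skvortsov's logic is recursively
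axiomatisable \cite{skvortsov}, in contrast with Theorem~\ref{thm:main}(1).

By (\ref{lawfinite}), $\Law(\COL_2)$ is the logic $\mathsf{Cheq}$ of chequered
sets \cite{BBG,litak}, which Xiao proved undecidable \cite{xiaoCheq}.
Theorem~\ref{thm:main}(2) gives a direct proof for every finite $k\geq2$.
Comparing the two parts of that theorem shows that $\Log(\COL_2)$ is strictly
smaller than $\mathsf{Cheq}$.

The finite powers of a non-trivial finite frame with a top determine the logic
$\mathsf{KC}$ of weak excluded middle \cite{xiaoGen}. Since $\COL_1$ is
directed, it validates $\mathsf{KC}$, and (\ref{lawfinite}) gives
$\Log(\COL_1)=\Law(\COL_1)=\mathsf{KC}$.

Periodic tilings, with rows and columns divided by parity, are also used in
\cite{AK}. Reading the factors of a product as quantified variables, as we do
in Section~\ref{laws}, is familiar from cylindric algebra \cite{maddux}. The
additional task here is to make an intuitionistic schema find the product.

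\subsection{Forcing and topology}

The states of $\COL_2$ are Cohen's forcing conditions, and Kripke already
noted the connection between forcing and his semantics \cite{kripke}. Tarski
showed that the open sets of the real line or of Cantor space validate exactly
$\IPC$ \cite{tarski}. Theorem~\ref{thm:main} shows how much changes when
Cantor space is enlarged by its partial points to form $\mathbb T^\omega$.

\section{Open problems}

\subsection{Other systems of incompatibility}

Replace the frame describing one light by an arbitrary finite frame without a
top. Is the logic of infinitely many independent copies always
$\Pi^1_1$-complete? Our proof uses the fact that a light is either wholly open
or wholly settled, and we do not know how to dispense with this. We have also
left open the decidability of $\Law(\COL_\omega)$.

\subsection{Sentences of bounded depth}

The proof of Theorem~\ref{thm:ipc} needs arbitrarily deep trees. Suppose that
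$\Sigma$ is infinite but the nesting of modalities is bounded, as it is in a
database with a fixed schema. How complex is the logic of the resulting frame?

\appendix
\section{Omitted proofs}

\subsection{Proof of Lemma \ref{lem:finite}}

\begin{proof}
Fix $S$ and $n$, and define $\pi:\TREE\to F(E(S,n))$ as follows. For each
$w\in P\cap S^*$ of length at most $n$, the state $\pi(P,\lambda)$ makes these
declarations.
\begin{itemize}
\item For $a\in S$, the word $wa$ is present if $wa\in P$, and excluded if
$a\notin\lambda(w)$.
\item If $S\neq\Sigma$, the word $w\bullet$ is present if $wc\in P$ for some
$c\notin S$, and excluded if $\lambda(w)\subseteq S$.
\end{itemize}
This map is monotone and preserves the root. To see that it is a p-morphism,
and hence onto, it suffices to declare one slot at a time without changing any
other declaration.
\begin{itemize}
\item To make $wa$ present, add it with label $\Sigma$.
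\item To make $w\bullet$ present, add $wc$ with label $\Sigma$, for some
$c\in\lambda(w)\setminus S$.
\item To exclude $w\bullet$, intersect $\lambda(w)$ with $S$.
\item To exclude $wa$, shrink $\lambda(w)$ to a finite set that omits $a$.
Keep its other members in $S$, the actions leading to children of $w$, and at
least one action outside $S$ if it had one.
\end{itemize}

For a node $w$ as above and $A\subseteq S$, we have $\lambda(w)\subseteq A$
iff all children of $w$ in $E(S,n)$, other than the $wa$ with $a\in A$, are
excluded. So any basic formula over $S$ with at most $n$ nested modalities
defines the preimage under $\pi$ of an upward closed set. The same then holds
for sentences built from such formulae. Hence a schema valid in all the finite
frames is a law.

Conversely, write $\may{w}$ for the string of modalities spelling $w$. The
four kinds of declaration are defined by sentences:
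\[
\begin{array}{llcll}
  wa\text{ present:} & \may{wa}\top, &\quad&
  wa\text{ excluded:} & \may{w}\top\land\neg\may{wa}\top,\\[1mm]
  w\bullet\text{ present:} & \may{w}\top\land\neg\may{w}\only S, &&
  w\bullet\text{ excluded:} & \may{w}\only S.
\end{array}
\]
So the preimage of every upward closed set is defined by a finite disjunction
of conjunctions of these sentences. Any refutation in $F(E(S,n))$ therefore
gives an instance that fails in $\TREE$.
\end{proof}

\end{document}
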